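\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\erfinv}{\operatorname{erfinv}}
\newcommand{\bsec}{\beta_{sec}}

\begin{document}
\title{Limits of lifting the $\ell_1$-optimization sectional threshold\\ for nearly square systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{0.1in}

The sectional threshold $\bsec$ is the largest density of a typical support on which $\ell_1$-minimization recovers every vector from $m=\alpha n$ linear equations. For Gaussian matrices Stojnic proved a ``lifted'' lower bound on $\bsec$ and expected it to be almost exact. We ask how much can still be gained, by a better analysis or by a better matrix, in the regime where first $n\to\infty$ and then $\alpha\to1$. For Gaussian matrices we prove
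$\bsec=\frac12-(c_*+o(1))\sqrt{1-\alpha}$ with $c_*=\sqrt\pi\,\Gamma(3/4)/\Gamma(1/4)=0.5990\ldots$.
The lifted bound has the strictly worse constant $0.6086\ldots$. We then prove that \emph{no matrix whatsoever} escapes the square-root law: always $\bsec\le\frac12-(\frac14-o(1))\sqrt{1-\alpha}$. Finally, we show that the constant $c_*$ itself cannot be improved by any matrix with an asymptotically incoherent null space, nor by any matrix whose strong threshold approaches the Gaussian limit $0.2390\ldots$.

\vspace{0.15in}\noindent{\bf Index Terms: $\ell_1$-minimization; sectional threshold; converse bounds.}

\section{Introduction}\label{sec:intro}

Let $A$ be a real $m\times n$ matrix with $m<n$, and let $y=Ax$ for a vector $x$ with at most $k$ nonzero entries. The standard way to find $x$ is to solve
\begin{equation}
\min\ \|x\|_1\quad\mbox{subject to}\quad Ax=y.\label{eq:l1}
\end{equation}
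We work in the linear regime and write
\[
\alpha=m/n,\qquad\beta=k/n,\qquad d=n-m,\qquad\delta=d/n=1-\alpha .
\]
A probability is \emph{overwhelming} if it is exponentially close to $1$ in $n$. Throughout, $Z$ is standard normal with density $\varphi$, $\mu=E|Z|=\sqrt{2/\pi}$, and $C$ is an absolute constant that may change from line to line.

Call $S\subset\{1,\dots,n\}$ \emph{good} if every $x$ supported in $S$ is the unique solution of (\ref{eq:l1}). Put $\eta_i=1$ for $i\in S$ and $\eta_i=-1$ otherwise. By the null-space characterization \cite[Theorem 4.4]{FR}, $S$ is good if and only if
\begin{equation}
\sum_{i=1}^n\eta_i|w_i|<0\quad\mbox{for every nonzero }w\in\ker A.\label{eq:nsp}
\end{equation}
Let $g_k(A)$ be the fraction of $k$-sets that are good. It is nonincreasing in $k$. For a sequence of matrices with $m/n\to\alpha$, the \emph{strong threshold} is the supremum of the $\beta$ for which $g_k(A)=1$ with probability tending to one. The \emph{sectional threshold} $\bsec$ is the supremum of the $\beta$ for which $Eg_k(A)\to1$. For a Gaussian matrix (i.i.d.\ standard normal entries) this is the usual definition with a fixed support \cite{Don,Sto09}. In coding terms \cite{CT}, $\ker A$ is a real code of rate $\delta$, and $\bsec$ is the fraction of errors, random in position and adversarial in value, that linear programming corrects.

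Lower bounds on the Gaussian $\bsec$ were proved by Donoho \cite{Don} and Stojnic \cite{Sto09}, and then improved in \cite{Sto13}. The last of these is our benchmark, so we restate it.

\begin{theorem}[Sectional threshold -- lifted lower bound, {\cite[Theorem 5]{Sto13}}]\label{thm:old}
Let $A$ be Gaussian. Suppose that there are $c_3>0$, $\gamma>c_3/2$ and $\nu\ge0$ such that, with $s=c_3/(2\gamma)$,
\begin{multline}
\gamma-\frac{c_3}2+\frac{\beta}{c_3}\log Ee^{s(|Z|+\nu)^2/2}+\frac{1-\beta}{c_3}\log Ee^{s(|Z|-\nu)_+^2/2}\\
+\max_{\gamma'>0}\Big(-\gamma'-\frac{\alpha}{2c_3}\log\big(1+\frac{c_3}{2\gamma'}\big)\Big)<0.\label{eq:lift}
\end{multline}
Then a fixed set of size $\beta n$ is good with overwhelming probability.
\end{theorem}

The limit $c_3\to0$ gives the ``direct'' bound of \cite{Sto09}. The tables in \cite{Sto13} run up to $\alpha=0.9999$, where both bounds approach $1/2$. That paper expects its bound to be very nearly exact, and leaves open how many levels of lifting the exact answer needs.

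Less is known in the other direction. The Gaussian upper bound of \cite{StoUp} tends to about $0.511$ as $\alpha\to1$. For an arbitrary matrix, two disjoint $k$-sets cannot both be good when $2k>m$, so $\bsec\le\alpha/2=\frac12-\frac\delta2$. We know of no stronger bound that holds for all matrices. The Gaussian problem is a variant of the spherical perceptron, for which Parisi-type variational formulas were studied in \cite{MZ} and recently proved for certain potentials in \cite{OAI,Xie}. Those formulas concern random Gaussian data, and we do not use them.

Our results involve the constant
\begin{equation}
c_*=\frac12\int_0^1(1-q^2)^{-1/4}dq=\frac{\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}=0.59907\ldots.\label{eq:cstar}
\end{equation}
\begin{enumerate}
\item \emph{Gaussian matrices.} As $\alpha\to1$, $\bsec=\frac12-(c_*+o(1))\sqrt\delta$. Theorem \ref{thm:old} gives the constant $0.6086\ldots$, so it is not tight for $\alpha$ near $1$.
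\item \emph{All matrices.} We give an explicit upper bound on $\bsec$, valid for every matrix and every $\alpha$. It equals $\frac12-(\frac14-o(1))\sqrt\delta$ as $\alpha\to1$.
\item \emph{Optimality of $c_*$ in two classes.} Let $P$ be the orthogonal projection onto $\ker A$, and define the coherence of the null space by
\begin{equation}
\kappa(A)=\frac1d\sum_{i,j}\frac{P_{ij}^4}{P_{ii}P_{jj}}\ \le\ \max_iP_{ii}+\max_{i\ne j}\frac{P_{ij}^2}{P_{ii}P_{jj}},\label{eq:kappa}
\end{equation}
where $A$ has rank $m$ and $0/0=0$. If $\kappa(A)\to0$, then $\bsec\le\frac12-(c_*-o(1))\sqrt\delta$. The same holds, with no coherence assumption, if the strong threshold tends to
\[
\beta_0=\Pr(|Z|>\tau_0)=0.2390\ldots,\qquad\tau_0=\sqrt{2\log2}.
\]
This is the limit of the Gaussian strong threshold as $\alpha\to1$ \cite{DMT,KP}.
\end{enumerate}

Several ideas in the proofs are borrowed. Talagrand \cite{Tal90} bounded the process in (\ref{eq:nsp}) from above, for general subspaces after a change of density; we bound it from below. Reading a second-order term off a spin glass follows Dembo, Montanari and Sen \cite{DMS}, and we do so by Lindeberg's method \cite{Cha}. The construction in Section \ref{sec:sharp} adapts Subag's Hessian ascent \cite{Sub}, with random steps of controlled covariance as in \cite{JSS}. The parameter $\kappa$ plays the role of the freeness parameters of \cite{BBH}, and adaptivity is handled by the mutual information bound of \cite{RZ,XR}.

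Section \ref{sec:gauss} proves the Gaussian lower bound and compares it with Theorem \ref{thm:old}. Section \ref{sec:all} treats arbitrary matrices. Section \ref{sec:sharp} proves the upper bounds with the constant $c_*$, and Section \ref{sec:conc} lists what remains open.

\section{Lifting the sectional threshold further; Gaussian $A$}\label{sec:gauss}

The null space of a Gaussian $A$ has the law of $\{(b_i^Tx)_{i\le n}:x\in\R^d\}$, where the $b_i$ are independent standard normal vectors. Fix $S$ with $|S|=k$ and set
\[
X(x)=\sum_{i=1}^nX_i(x),\qquad X_i(x)=\eta_i(|b_i^Tx|-\mu),\qquad x\in S^{d-1}.
\]
By (\ref{eq:nsp}), $S$ is good exactly when
\begin{equation}
\max_xX(x)<\mu(1-2\beta)n.\label{eq:goodX}
\end{equation}
Each $X_i$ is centered, and $EX_i(x)X_i(x')=\xi(x^Tx')$, where
\begin{equation}
\xi(q)=\frac2\pi\big(\sqrt{1-q^2}+q\arcsin q-1\big),\qquad\xi''(q)=\frac{2}{\pi\sqrt{1-q^2}},\qquad\int_0^1\sqrt{\xi''}=2\mu c_*.\label{eq:xi}
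\end{equation}
Note that $\xi(q)=\sum_{p\ge2}\xi_pq^p$ with $\xi_p\ge0$ and $\sum_p\xi_p<\infty$.

\subsection{Upper-bounding $\max X$}

We use the ground state formula for spherical spin glasses.

\begin{theorem}[\cite{CS,JT}]\label{thm:CS}
Let $\zeta(q)=\sum_{p=2}^D\zeta_pq^p$ with $\zeta_p\ge0$, and let $Y$ be a centered Gaussian process on $S^{d-1}$ with covariance $\zeta(x^Tx')$. Then
\[
\lim_{d\to\infty}\frac{E\max Y}{\sqrt d}=\inf_\phi\frac12\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)dq,
\]
where $\phi$ ranges over the positive, continuous, concave, nonincreasing functions on $[0,1]$.
\end{theorem}

\emph{Discretization.} Let $\mathcal N\subset S^{d-1}$ be a $\delta$-net with at most $(3/\delta)^d$ points. The variable $X_i(x)-X_i(x')$ is centered and bounded by $|b_i^T(x-x')|$. So $X$ has sub-Gaussian increments at scale $C\sqrt n\|x-x'\|_2$, and Dudley's bound \cite[Corollary 2.2.8]{VW} gives
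\begin{equation}
E\max X\le E\max_{\mathcal N}X+C\sqrt{nd}\,\delta\sqrt{\log(3/\delta)}.\label{eq:net}
\end{equation}

\emph{Gaussian replacement.} Let $Y,Y_1,\dots,Y_n$ be independent centered Gaussian processes on $\mathcal N$ with covariance $\xi$. Put $\lambda=\delta^{1/3}$ and $\Psi(v)=\lambda^{-1}\log\sum_{x\in\mathcal N}e^{\lambda v(x)}$. Then $0\le\Psi(v)-\max v\le\lambda^{-1}d\log(3/\delta)$.

Replace the $X_i$ by the $Y_i$ one at a time. At step $i$, let $v$ be the sum of the other $n-1$ processes, and let $\langle\cdot\rangle$ be the average over $\mathcal N$ with weights proportional to $e^{\lambda v}$. For $U\in\{X_i,Y_i\}$, which is independent of $v$,
\[
\Psi(v+U)-\Psi(v)=\lambda^{-1}\log\langle e^{\lambda U}\rangle .
\]
The first two derivatives of $t\mapsto\log\langle e^{tU}\rangle$ at $0$ have the same expectation for both choices of $U$. The third derivative is a third central moment under a tilted average, so its absolute value is at most $8\langle|U|^3e^{tU}\rangle\langle e^{-tU}\rangle$. For $0\le t\le1$ this has expectation at most $8\max_{x,x'}E|U(x)|^3e^{|U(x)|+|U(x')|}\le C$. Each replacement therefore changes $E\Psi$ by at most $C\lambda^2$, and
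\begin{equation}
E\max_{\mathcal N}X\le\sqrt n\,E\max_{\mathcal N}Y+Cn\delta^{2/3}\log(3/\delta).\label{eq:lind}
\end{equation}

\emph{The Gaussian maximum.} Split $Y$ into independent parts with covariances $\sum_{p\le D}\xi_pq^p$ and $\sum_{p>D}\xi_pq^p$. On $\mathcal N$ the second part has expected maximum at most $(2d\log(3/\delta)\sum_{p>D}\xi_p)^{1/2}$. For the first part use Theorem \ref{thm:CS} with
\[
\phi=(\xi'')^{-1/2}+\epsilon=\mu^{-1}(1-q^2)^{1/4}+\epsilon,
\]
which is concave and nonincreasing. Letting $\epsilon\to0$ and $D\to\infty$ yields
\begin{equation}
\limsup_{d\to\infty}d^{-1/2}E\max_{\mathcal N}Y\le\int_0^1\sqrt{\xi''}=2\mu c_*.\label{eq:gs}
\end{equation}
These three estimates give the following theorem.

\begin{theorem}[Sectional threshold, Gaussian $A$ -- lower bound]\label{thm:gauss}
Let $A$ be Gaussian, let $\alpha\in(0,1)$ and $\beta>0$ be fixed, and suppose that
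\[
\beta<\tfrac12-c_*\sqrt\delta-C\delta^{2/3}\log(3/\delta)
\]
for a suitable absolute constant $C$. Then a fixed set of size $\beta n$ is good with overwhelming probability.
\end{theorem}
\begin{proof}
By (\ref{eq:net})--(\ref{eq:gs}), $\limsup n^{-1}E\max X<\mu(1-2\beta)$. As a function of $(b_1,\dots,b_n)$, $\max X$ is $\sqrt n$-Lipschitz. Gaussian concentration gives (\ref{eq:goodX}) with overwhelming probability.
\end{proof}

\subsection{Comparing with the lifted bound}

We now find the constant that Theorem \ref{thm:old} gives when its parameters are optimized globally. Put $r=1-s$, $v=\nu/\sqrt r$, and
\begin{align*}
I_1(v)&=\sqrt r\,Ee^{s(|Z|+\nu)^2/2}=e^{sv^2/2}\big(1+\erf(sv/\sqrt2)\big)=e^{srv^2/2}Ee^{sv|Z|},\\
I_2(v)&=\sqrt r\,Ee^{s(|Z|-\nu)_+^2/2}=e^{sv^2/2}\erfc(v/\sqrt2)+\sqrt r\erf(v\sqrt{r/2}).
\end{align*}
Taking $\gamma'=\gamma-c_3/2$ shows that (\ref{eq:lift}) implies
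\begin{equation}
\Xi+\frac\delta2\log\frac1{1-s}<0,\qquad\mbox{where }\ \Xi=\beta\log I_1+(1-\beta)\log I_2.\label{eq:lift2}
\end{equation}
Conversely, this $\gamma'$ is the maximizer when $c_3=s\sqrt{\alpha/r}$. So (\ref{eq:lift}) is solvable if and only if (\ref{eq:lift2}) holds for some $s\in(0,1)$ and $v\ge0$.

Let $t=1-2\beta$ be small and positive. The function $u^{-2}(\log Ee^{u|Z|}-\mu u)$ is positive on $(0,\infty)$ and has positive limits at both ends. Hence $\log I_1\ge s(\mu v+c_0v^2)$ for an absolute $c_0>0$. Next,
\[
I_2'(v)=-se^{sv^2/2}E(|Z|-v)_+\ge-s\mu I_2(v),
\]
because $E(|Z|-v)_+\le\mu\Pr(|Z|>v)$. So $\log I_2\ge-s\mu v$. Thus $\Xi\ge s(\beta c_0v^2-\mu tv)$, and (\ref{eq:lift2}) forces $v\le Ct$.

For small $v$, uniformly in $s$, we have $I_{1,2}=1\pm s\mu v+sv^2/2+O(sv^3)$. Therefore
\[
\Xi=s\Big(-\mu tv+\frac{1-s\mu^2}2v^2+O(v^3)\Big),\qquad\min_v\Xi=-\frac{s\mu^2t^2}{2(1-s\mu^2)}(1+O(t)).
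\]
For a given $s$, (\ref{eq:lift2}) is thus solvable if and only if $t^2(1+O(t))>4c(s)^2\delta$, where
\begin{equation}
4c(s)^2=\Big(\frac\pi{2s}-1\Big)\log\frac1{1-s}=\int_0^1\frac{1-sq}{\sqrt{1-q^2}}\,dq\int_0^1\frac{dq}{1-sq}.\label{eq:cs}
\end{equation}

\begin{proposition}[The constant of the lifted bound]\label{prop:old}
Let $c_{lift}=\inf_{0<s<1}c(s)$. Fix $c>0$ and let $\beta=\frac12-c\sqrt\delta$. For all small $\delta$, (\ref{eq:lift}) is solvable if $c>c_{lift}$ and is not solvable if $c<c_{lift}$. Moreover, $c_{lift}>c_*$.
\end{proposition}
\begin{proof}
Only the last claim remains. By (\ref{eq:cs}) and the strict Cauchy--Schwarz inequality, $c(s)>c_*$ on $[0,1)$. The function $c(s)$ is continuous there and tends to infinity as $s\to1$.
\end{proof}

\noindent\textbf{Remark:} Numerically $c_{lift}\approx0.60865$, attained near $s=0.57$. The direct bound has $c(0)=\sqrt{\pi/8}\approx0.62666$. By (\ref{eq:cs}), these two bounds amount to using affine and constant $\phi$ in the functional of Theorem \ref{thm:CS}. Finitely many steps of replica symmetry breaking correspond to piecewise affine $\phi$. The value $2\mu c_*$ is attained only by $\phi=(\xi'')^{-1/2}$, which is strictly concave. In this sense the exact constant needs infinitely many levels.

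\section{Upper-bounding the sectional threshold; arbitrary $A$}\label{sec:all}

From now on $A$ is deterministic and only the support is random. The plan is to couple a random support with a random null vector that violates (\ref{eq:nsp}) on average.

We use Talagrand's inequality \cite{Tal95} in the following form. If $f$ is a convex $L$-Lipschitz function of independent variables with values in $[-1,1]$, then
\begin{equation}
Ee^{\lambda(f-Ef)}\le e^{C\lambda^2L^2}\quad\mbox{for all real }\lambda.\label{eq:tal}
\end{equation}

\begin{lemma}\label{lem:couple}
Let $\eta_i$ be independent signs with $\Pr(\eta_i=1)=\beta$. Let $w\in\ker A$ be a random vector on the same probability space, with $E\sum_i\eta_i|w_i|\ge a>0$ and $E\|w\|_2^2\le b$. Then $g_k(A)\le Ce^{-a^2/(Cb)}$ for every $k\ge\beta n$.
\end{lemma}
\begin{proof}
The function $f(\eta)=\max\{\sum_i\eta_i|v_i|:v\in\ker A,\ \|v\|_2\le1\}$ is convex, nonnegative and $1$-Lipschitz. It vanishes when $S=\{i:\eta_i=1\}$ is good. From $a\le E[f\|w\|_2]$ we get $Ef^2\ge a^2/b$. By (\ref{eq:tal}), $(Ef)^2\ge a^2/b-C$, and then $\Pr(f=0)\le Ce^{-a^2/(Cb)}$. Finally, $\Pr(S\mbox{ is good})\ge\Pr(|S|\le k)\,g_k(A)\ge g_k(A)/2$.
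\end{proof}

\subsection{Coupling a support with a null vector}

Let $P$ be the orthogonal projection onto a $d$-dimensional subspace of $\ker A$, and let $p_i=P_{ii}$. Let $z(t)$ be a standard Brownian motion in $\R^n$. With $\sgn0=1$, put
\[
w(t)=Pz(t),\qquad w=w(1),\qquad h_i=\int_0^1\sgn(w_i(t))\,dz_i(t).
\]
By L\'evy's characterization of Brownian motion, the $h_i$ are independent standard normals, whatever $P$ is. For $0<\beta\le\frac12$ let $\tau=\sqrt2\erfinv(1-2\beta)$. Set $\eta_i=1$ if $h_i>\tau$ and $\eta_i=-1$ otherwise. These signs are independent, and $\Pr(\eta_i=1)=\beta$.

Fix $i$ with $p_i>0$. Then $W=w_i(\cdot)/\sqrt{p_i}$ is a standard Brownian motion, and $z_i=\sqrt{p_i}\,W+\sqrt{1-p_i}\,W'$ with $W'$ an independent one. Hence
\[
h_i=\sqrt{p_i}\,\Lambda+\sqrt{1-p_i}\,Z,\qquad\Lambda=\int_0^1\sgn(W)\,dW,
\]
where $Z$ is independent of $W$.

Let $\ell$ be the local time of $W$ at zero up to time $1$. Tanaka's formula gives $\Lambda=|W(1)|-\ell$. By L\'evy's identity and the reflection principle, $(|W(1)|,\ell)$ has density $2(u+u')\varphi(u+u')$ on $u,u'>0$; see \cite[Chapter VI]{RY}. Put $R=|W(1)|+\ell$. Then $|W(1)|=(\Lambda+R)/2$, the pair $(\Lambda,R)$ has density $R\varphi(R)$ on $\{|\Lambda|<R\}$, and $ER=2\mu$.

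Since $E[\Lambda\mid h_i]=\sqrt{p_i}\,h_i$, we have $E\eta_i\Lambda=2\sqrt{p_i}\,\varphi(\tau)$. The symmetry $(\Lambda,Z)\mapsto(-\Lambda,-Z)$ gives $E\eta_iR=-E[R;\,|h_i|\le\tau]$. Now $E[R\mid\Lambda]$ increases with $|\Lambda|$, while $\Pr(|h_i|\le\tau\mid\Lambda)$ is nonincreasing in $|\Lambda|$. Chebyshev's association inequality gives $E[R;\,|h_i|\le\tau]\le2\mu(1-2\beta)$. Therefore
\[
E\eta_i|w_i|\ge p_i\varphi(\tau)-\mu(1-2\beta)\sqrt{p_i},
\]
and this is also true when $p_i=0$. Since $\sum_ip_i=d$ and $\sum_i\sqrt{p_i}\le\sqrt{nd}$,
\begin{equation}
E\sum_i\eta_i|w_i|\ge\frac\mu2\sqrt{nd}\,\Big(\sqrt\delta\,e^{-\tau^2/2}-2(1-2\beta)\Big),\qquad E\|w\|_2^2=d.\label{eq:levy}
\end{equation}

\begin{theorem}[Sectional threshold, arbitrary $A$ -- upper bound]\label{thm:all}
Let $A$ be any real $m\times n$ matrix with $m<n$. Let $0<\beta\le\frac12$, and suppose that
\[
D=\sqrt{1-\alpha}\;e^{-(\erfinv(1-2\beta))^2}-2(1-2\beta)>0 .
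\]
Then $g_k(A)\le Ce^{-D^2n/C}$ for every $k\ge\beta n$. In particular, every sequence of matrices has $\bsec\le\frac12-(\frac14-o(1))\sqrt{1-\alpha}$ as $\alpha\to1$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:couple} to (\ref{eq:levy}).
\end{proof}

For smaller $\alpha$ it is better to discard columns first.

\begin{corollary}\label{cor:short}
If $m\le0.93n$ and $k\ge0.47m$, then every $m\times n$ matrix has $g_k(A)\le Ce^{-m/C}$.
\end{corollary}
\begin{proof}
We may assume that $m$ is large and $k=\lceil0.47m\rceil$. Choose $n'=\lceil m/0.93\rceil$ columns at random, and then a random $k$-set among them. If this set is good for $A$, it is good for the submatrix. Theorem \ref{thm:all} applies to the submatrix with $\beta=0.435$, because $k\ge0.435n'$, $\erfinv(0.13)<0.12$ and $\sqrt{0.07}\,e^{-0.0144}>0.26$.
\end{proof}

Table \ref{tab:num} shows the room that is left above the values in \cite{Sto13}.

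\begin{table}[h]
\caption{Sectional threshold bounds -- high $\alpha$ regime (last row rounded up)}\label{tab:num}
\vspace{.1in}\centering
\begin{tabular}{||c|c|c|c|c|c||}\hline\hline
$\alpha$&$0.9$&$0.95$&$0.99$&$0.999$&$0.9999$\\\hline\hline
lower bound, Gaussian $A$ \cite{Sto13}&$0.3113$&$0.3654$&$0.4394$&$0.4807$&$0.4937$\\\hline
upper bound, every $A$ (Theorem \ref{thm:all})&$0.423$&$0.445$&$0.476$&$0.493$&$0.498$\\\hline\hline
\end{tabular}
\end{table}

\section{Upper-bounding the sectional threshold; the constant $c_*$}\label{sec:sharp}

To reach $c_*$ we build the null vector in many small steps, each of which uses all the signs.

A \emph{frame} consists of unit vectors $u_1,\dots,u_n\in\R^d$ and weights $p_i\ge0$ with $\sum_ip_iu_iu_i^T=I$. Then $p_i\le1$ and $\sum_ip_i=d$. Put
\[
\rho_{ij}=u_i^Tu_j,\qquad\pi_i=\frac{p_i}d,\qquad\pi_{ij}=\frac{p_ip_j\rho_{ij}^2}d,\qquad\kappa=\frac1d\sum_{i,j}p_ip_j\rho_{ij}^4 .
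\]
The $\pi_{ij}$ form a probability distribution on pairs, and both its marginals equal $\pi$. The diagonal terms show that $\kappa\ge d/n$. Write $\|X\|_d^2=\frac1d\tr XX^*$. For complex matrices and scalars,
\begin{gather}
\sum_i\pi_i|u_i^TXu_i|^2\le\|X\|_d^2,\qquad\Big\|\sum_ip_ia_iu_iu_i^T\Big\|_d^2=\sum_{i,j}\pi_{ij}a_i\bar a_j\le\sum_i\pi_i|a_i|^2,\label{eq:F1}\\
\Big|\frac1d\sum_{i,j}p_ip_j\prod_{r=1}^4u_i^TX_ru_j\Big|\le\kappa\prod_{r=1}^4\|X_r\|_{op}.\label{eq:F2}
\end{gather}
Both inequalities in (\ref{eq:F1}) follow from Cauchy--Schwarz. For (\ref{eq:F2}), let $T=\sum_ip_iu_i^{\otimes4}$. The sum over $i,j$ equals $T^T(X_1\otimes\dots\otimes X_4)T$, and $\|T\|_2^2=\kappa d$.

In this section limits are taken along a sequence of frames. The $\sigma_i$ are independent uniform signs, and $\nu_{sc}$ is the semicircle law on $[-2,2]$.

\subsection{A semicircle law along the frame vectors}

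\begin{lemma}\label{lem:sc}
Suppose that $\kappa\to0$. Let the $a_i$ be real random variables, independent of $\sigma$ and bounded by a fixed $M$. Suppose that $\omega=\|\sum_ip_i(a_i^2-1)u_iu_i^T\|_d$ satisfies $E\omega^2\to0$. Put $H=\sum_i\sigma_ia_i\sqrt{p_i}\,u_iu_i^T$. Then, for every bounded continuous $F$,
\[
E\sum_i\pi_i\Big(u_i^TF(H)u_i-\int F\,d\nu_{sc}\Big)^2\to0 .
\]
In particular, $\frac1d\tr F(H)=\sum_i\pi_iu_i^TF(H)u_i\to\int F\,d\nu_{sc}$ in probability.
\end{lemma}
\begin{proof}
Condition on the $a_i$. Fix $z\in\mathbb C$ with $\tau=\operatorname{Im}z\ge2M$. Let $G=(H-z)^{-1}$ and $\mathfrak m=\int(y-z)^{-1}d\nu_{sc}(y)$. Then $z+\mathfrak m=-1/\mathfrak m$, and both $|\mathfrak m|$ and $\|G\|_{op}$ are at most $1/\tau$. Put $\mathcal D^2=E\sum_i\pi_i|u_i^TGu_i-\mathfrak m|^2$.

Let $G^j$ be $G$ with $\sigma_j$ flipped. It has the same law as $G$, and
\begin{equation}
G-G^j=-2\sigma_ja_j\sqrt{p_j}\,G^ju_ju_j^TG.\label{eq:flip}
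\end{equation}
The Efron--Stein inequality, Cauchy--Schwarz and (\ref{eq:F2}) give
\[
\sum_i\pi_i\operatorname{Var}(u_i^TGu_i)\le\frac{M^2}d\sum_{i,j}p_ip_jE|u_i^TGu_j|^4\le M^2\kappa/\tau^4 .
\]
Next, $E\sigma_jG=\frac12E\sigma_j(G-G^j)$. So (\ref{eq:flip}) gives
\[
I+zEG=E[HG]=-E[(\mathfrak mI+\mathcal E)G],\qquad\mathcal E=\sum_jp_ja_j^2(u_j^TG^ju_j)u_ju_j^T-\mathfrak mI .
\]
Equivalently, $EG-\mathfrak mI=\mathfrak mE[\mathcal EG]$. By (\ref{eq:F1}), $E\|\mathcal E\|_d\le M^2\mathcal D+\omega/\tau$. Using (\ref{eq:F1}) again,
\[
\mathcal D\le M\sqrt\kappa/\tau^2+\|EG-\mathfrak mI\|_d\le\tau^{-2}\big(M\sqrt\kappa+M^2\mathcal D+\omega/\tau\big).
\]
As $M^2/\tau^2\le1/4$, this gives $\mathcal D=O(\sqrt\kappa+\omega)$.

Remove the conditioning and draw $i$ from $\pi$. The spectral measure of $H$ at $u_i$ has Stieltjes transform $u_i^TGu_i$. This tends in probability to $\mathfrak m$ for every $z$ in a half-plane. So the measure tends weakly in probability to $\nu_{sc}$, which is the claim.
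\end{proof}

\subsection{Constructing the null vector}

\begin{lemma}\label{lem:ascent}
For every $c<c_*$ there is $K$ with the following property. Suppose that $\kappa\to0$, and let $\chi_i\in[0,2]$ be numbers with $\sum_i\pi_i(\chi_i-1)^2\to0$. Then there is a random $x\in\R^d$, which depends only on $(\chi_i\sigma_i)_{i\le n}$ and on independent randomness, such that
\[
\liminf\frac1dE\sum_i\sigma_i\chi_i\sqrt{p_i}\,|u_i^Tx|\ge2\mu c,\qquad\sum_i\pi_i\big(E|u_i^Tx|-\mu\big)^2\to0,\qquad E\|x\|_2^2\le Kd .
\]
\end{lemma}
\begin{proof}
\emph{Parameters.} Choose $q_*<1$ and a continuous $F>0$, equal to $1$ outside $[-3,3]$, such that
\[
\int F\,d\nu_{sc}=1,\qquad\frac J2\int_0^{q_*}\sqrt{\xi''}>2\mu c,\qquad\mbox{where }J=\int yF(y)\,d\nu_{sc}(y).
\]
This is possible by (\ref{eq:xi}), since $J$ can be made arbitrarily close to $2$. Fix $K$ with $1/K\le F\le K$.

For $q<1$ let $f_q(y)=E|y+\sqrt{1-q}\,Z|$. Then $\partial_qf_q=-f_q''/2$, and $f_q''$ is twice the $N(0,1-q)$ density. A Gaussian integral gives
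\begin{equation}
Ef_q''(\sqrt q\,Z)^2=\xi''(q),\qquad0\le q<1.\label{eq:f2}
\end{equation}
Let $B$ bound $|f_q''|$ and $|f_q''''|$ for all $q\le q_*$. Put $\Delta=q_*/N$ and $q_l=l\Delta$, where $N$ is fixed and so large that
\begin{equation}
\frac{J\Delta}2\sum_{l=0}^{N-1}\sqrt{\xi''(q_l)}-2BK^2\Delta>2\mu c.\label{eq:N}
\end{equation}
For $-1\le s\le K$ put $\psi_l(y,s)=f_{q_l-\Delta s}(y)-f_{q_l}(y)$. Then
\begin{equation}
\psi_l(y,0)=0,\qquad\partial_s\psi_l(y,0)=\tfrac\Delta2f_{q_l}''(y),\qquad|\partial_s\psi_l|\le B\Delta,\qquad|\partial_s^2\psi_l|\le B\Delta^2.\label{eq:psi}
\end{equation}

\emph{The walk.} We use deterministic tolerances $\theta_0,\dots,\theta_{N-1}$. Each will tend to zero along the sequence, and they are chosen in order below. For symmetric $Q$ let $s_i(Q)=u_i^TQu_i-1$. Define
\begin{gather*}
\mathcal Q_l=\Big\{Q:\ K^{-1}I\preceq Q\preceq KI,\ \ \sum_i\pi_is_i(Q)^2\le\theta_l^2\Big\},\\
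\Gamma_l(\sigma,x)=\max_{Q\in\mathcal Q_l}\sum_i\sigma_i\chi_i\sqrt{p_i}\,\psi_l(u_i^Tx,s_i(Q)).
\end{gather*}
The set $\mathcal Q_l$ is compact and contains $I$. Start at $x_0=0$, and let $Q_l$ be a measurably chosen maximizer for $\Gamma_l(\sigma,x_l)$. With fresh standard normal vectors $z_l$, put
\[
x_{l+1}=x_l+\sqrt\Delta\,Q_l^{1/2}z_l,\qquad x=x_N+\sqrt{1-q_*}\,z_N .
\]
Clearly $E\|x\|_2^2\le Kd$. Given $\sigma$ and the past, the increment of $u_i^Tx_l$ is $N(0,\Delta(1+s_i(Q_l)))$. So the conditional mean of $f_{q_{l+1}}(u_i^Tx_{l+1})-f_{q_l}(u_i^Tx_l)$ is exactly $\psi_l(u_i^Tx_l,s_i(Q_l))$. Telescoping from $f_0(0)=\mu$ gives
\begin{equation}
E|u_i^Tx|-\mu=\sum_{l<N}E\psi_l(u_i^Tx_l,s_i(Q_l)),\qquad E\sum_i\sigma_i\chi_i\sqrt{p_i}\,|u_i^Tx|=\sum_{l<N}E\Gamma_l(\sigma,x_l).\label{eq:tele}
\end{equation}
By (\ref{eq:psi}), the first quantity has $L^2(\pi)$ norm at most $B\Delta\sum_l\theta_l\to0$. It remains to choose $\theta_l$ and bound $E\Gamma_l(\sigma,x_l)$ from below, assuming that $\theta_0,\dots,\theta_{l-1}\to0$ have been chosen.

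\emph{Choosing $\theta_l$.} Draw $(i,j)$ from $(\pi_{ij})$, independently of everything else. For $r<l$, the variables $s_i(Q_r)$ and $s_j(Q_r)$ have mean square at most $\theta_r^2$. By (\ref{eq:F2}), $u_i^TQ_ru_j$ has mean square at most $K^2\kappa$. So each increment of the pair $(u_i^Tx_r,u_j^Tx_r)$ is conditionally Gaussian, with covariance tending to $\Delta I_2$ in probability. By characteristic functions, $(u_i^Tx_l,u_j^Tx_l)$ tends in law to $N(0,q_lI_2)$.

Let $\tilde a_i=f_{q_l}''(u_i^Tx_l)/\sqrt{\xi''(q_l)}$. These variables are bounded, so (\ref{eq:f2}) gives
\[
E\sum_{i,j}\pi_{ij}(\tilde a_i^2-1)(\tilde a_j^2-1)\to0 .
\]
By (\ref{eq:F1}) and the assumption on $\chi$, the coefficients $a_i=\chi_i\tilde a_i$ satisfy $E\omega^2\to0$.

Let $\sigma'$ be an independent copy of $\sigma$. Lemma \ref{lem:sc} applies to $H=\sum_i\sigma_i'a_i\sqrt{p_i}\,u_iu_i^T$. Applied to $F$, it lets us choose $\theta_l\to0$ so slowly that $F(H)\in\mathcal Q_l$ with probability tending to one. Applied to the bounded function $y(F(y)-1)$, it gives $\frac1d\tr H(F(H)-I)\to J$ in probability. Using $Q=F(H)$ when it is feasible and $Q=I$ otherwise, we get
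\begin{equation}
E\max_{Q\in\mathcal Q_l}\tr H(Q-I)\ge(J-o(1))d.\label{eq:edge}
\end{equation}

\emph{The gain with fresh signs.} In $\Gamma_l(\sigma',x_l)$, the part of $\psi_l$ that is linear in $s$ contributes $\frac\Delta2\sqrt{\xi''(q_l)}\tr H(Q-I)$. By (\ref{eq:psi}), the remainder is $BK\Delta^2$-Lipschitz in $s$ and vanishes at $0$.

The contraction principle \cite[Section 4.2]{LT} states that $E\sup_t\sum_i\sigma_i'\phi_i(t_i)\le L\,E\sup_t\sum_i\sigma_i't_i$ for $L$-Lipschitz functions $\phi_i$. Apply it given $x_l$, with $t_i=\sqrt{p_i}\,s_i(Q)$. The remainder then costs at most
\[
2BK\Delta^2E\max_{Q\in\mathcal Q_l}\sum_i\sigma_i'\sqrt{p_i}\,s_i(Q)\le2BK^2\Delta^2d\;E\Big\|\sum_i\sigma_i'\sqrt{p_i}\,u_iu_i^T\Big\|_d\le2BK^2\Delta^2d .
\]
Together with (\ref{eq:edge}), this gives
\begin{equation}
E\Gamma_l(\sigma',x_l)\ge\Big(\frac{J\Delta}2\sqrt{\xi''(q_l)}-2BK^2\Delta^2-o(1)\Big)d.\label{eq:fresh}
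\end{equation}

\emph{Returning to the original signs.} For $K^{-1}I\preceq Q\preceq KI$, the relative entropy of $N(0,Q)$ with respect to $N(0,I)$ is at most $Kd$. By the chain rule, the mutual information between $\sigma$ and $x_l$ is at most $NKd$.

For fixed $x$, the function $\Gamma_l(\cdot,x)$ is convex. By (\ref{eq:psi}) and the definition of $\mathcal Q_l$, it is Lipschitz with constant $L=2B\Delta\theta_l\sqrt d$. The Donsker--Varadhan inequality and (\ref{eq:tal}) give
\[
E\Gamma_l(\sigma',x_l)-E\Gamma_l(\sigma,x_l)\le\inf_{\lambda>0}\Big(\frac{NKd}\lambda+C\lambda L^2\Big)=O(\theta_ld)=o(d).
\]
So (\ref{eq:fresh}) also holds with $\sigma$ in place of $\sigma'$. Sum over $l$ and use (\ref{eq:N}) and (\ref{eq:tele}).
\end{proof}

\subsection{A strong threshold near $\beta_0$ forces incoherence}

By Lewis's theorem \cite{Lew}, every $d$-dimensional subspace of $\R^n$ can be written as $\{(p_iu_i^Tx)_{i\le n}:x\in\R^d\}$ for some frame. We call this a Lewis frame of the subspace.

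\begin{lemma}\label{lem:rigid}
Consider matrices of rank $m$ with $d\to\infty$ and $g_k(A)=1$, where $k/n\to\beta_0$. Take a Lewis frame of $\ker A$, and put $\lambda_i=p_i/\delta=n\pi_i$. Then $\frac1n\sum_i|\lambda_i-1|\to0$, and the frame has $\kappa\to0$.
\end{lemma}
\begin{proof}
Let $x$ be standard normal in $\R^d$, let $y_i=u_i^Tx$, and let $w_i=\lambda_iy_i$. Then $w\in\ker A$. If the $\phi_i$ are $1$-Lipschitz, then $\sum_i\pi_i\phi_i(y_i)$ is a $d^{-1/2}$-Lipschitz function of $x$, so its variance is at most $1/d$.

\emph{The weights.} By (\ref{eq:nsp}), the $k$ largest $|w_i|$ sum to at most $\|w\|_1/2$. That is,
\[
\min_{\tau\ge0}\Big(\frac kn\tau+\frac1n\sum_i(\lambda_i|y_i|-\tau)_+\Big)\le\frac12\sum_i\pi_i|y_i| .
\]
The right side tends to $\mu/2$ in probability, so the minimizer lies in $[0,2]$ with probability tending to one. The average on the left concentrates for each $\tau$ and is $1$-Lipschitz in $\tau$. Writing $h_\tau(\lambda)=E(\lambda|Z|-\tau)_+$, we obtain deterministic $\tau\in[0,2]$ with
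\[
\beta_0\tau+\frac1n\sum_ih_\tau(\lambda_i)\le\frac\mu2+o(1).
\]
The $\lambda_i$ average to $1$, so by Jensen's inequality the left side is at least $\beta_0\tau+h_\tau(1)$. This last function has its unique minimum $\mu/2$ at $\tau_0$. Hence $\tau\to\tau_0$ and $\frac1n\sum_ih_{\tau_0}(\lambda_i)\to h_{\tau_0}(1)$.

The function $h_{\tau_0}$ is convex with $h_{\tau_0}''(1)>0$. So it exceeds its tangent at $1$ by at least a constant multiple of $\min(|\lambda-1|,|\lambda-1|^2)$. This proves the first claim.

\emph{The coherence.} Let $S=\{i:|y_i|>\tau_0\}$, with sign vector $\eta$. By the first claim, $\pi$ is within $o(1)$ of the uniform distribution in total variation. Approximating an indicator by Lipschitz functions, we get $|S|/n\to\beta_0$ in probability.

Write $\eta_i\sgn y_i=\phi(y_i)$, where $\phi$ is odd. Put $v=\sum_jp_j\phi(y_j)u_j$ and $v_i=u_i^Tv$. Then
\[
\sum_i\pi_iv_i^2=\frac{\|v\|_2^2}d=\sum_i\pi_i\phi(y_i)v_i\le1,
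\]
where the inequality follows from the two equalities and Cauchy--Schwarz. Let $\hat\phi_r$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Only odd $r$ occur, so
\[
\frac{E\|v\|_2^2}d=\frac1d\sum_{i,j}p_ip_j\sum_{r\ \mathrm{odd}}\hat\phi_r^2\rho_{ij}^{r+1}\ge\hat\phi_3^2\,\kappa .
\]
Here $\hat\phi_3\ne0$, because $E\phi(Z)(Z^3-3Z)=2\varphi(0)\tau_0^2$.

Fix $\gamma\in(0,1)$ and consider the null vector $w_i'=\lambda_i(y_i+\gamma v_i)$. Since all $k$-sets are good, $\sum_i\eta_i|w_i'|\le(|S|/k-1)_+\|w'\|_1$. Also $\|w'\|_1/n\le\|x\|_2/\sqrt d+1$. Therefore
\begin{equation}
E\sum_i\pi_i\eta_i|y_i+\gamma v_i|\le o(1).\label{eq:up}
\end{equation}
On the other hand,
\[
\eta_i|y_i+\gamma v_i|\ge\eta_i|y_i|+\gamma\phi(y_i)v_i-2\gamma|v_i|\,\mathbf 1\{|y_i|\le\gamma|v_i|\}.
\]
By the choice of $\tau_0$, $E\eta_i|y_i|=0$. With $i$ drawn from $\pi$, the event in the indicator has probability at most $\Pr(|y_i|\le\sqrt\gamma)+\Pr(|v_i|\ge1/\sqrt\gamma)\le2\sqrt\gamma$. So the left side of (\ref{eq:up}) is at least $\gamma\hat\phi_3^2\kappa-3\gamma^{5/4}$. Hence $\limsup\hat\phi_3^2\kappa\le3\gamma^{1/4}$, and $\gamma$ is arbitrary.
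\end{proof}

The three lemmas of this section combine as follows.

\begin{theorem}[Sectional threshold -- upper bound with the constant $c_*$]\label{thm:sharp}
For every $0<c<c_*$ there is $\epsilon>0$ such that the following holds. Let $A$ be an $m\times n$ matrix of rank $m$ with $n-m\ge1/\epsilon$. Suppose that either
\begin{enumerate}
\item[(a)] $\kappa(A)\le\epsilon$, or
\item[(b)] every vector with at most $(\beta_0-\epsilon)n$ nonzero entries is the unique solution of (\ref{eq:l1}).
\end{enumerate}
Then $g_k(A)\le Ce^{-\epsilon\delta^2n}$ for every $k\ge(\frac12-c\sqrt\delta)n$.
\end{theorem}
\begin{proof}
Fix $c'\in(c,c_*)$, take $K$ from Lemma \ref{lem:ascent} for $c'$, and put $\beta=\frac12-c\sqrt\delta$. We claim that, for $\epsilon$ small enough, there is a coupling as in Lemma \ref{lem:couple} with
\[
a=\mu(c'-c)d,\qquad b=Kd/\delta .
\]
Since $a^2/b$ is a constant multiple of $\delta^2n$, the theorem then follows after decreasing $\epsilon$.

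If the claim fails, there is a sequence of counterexamples with $\epsilon\to0$. We may assume that they all satisfy (a) or all satisfy (b).

In case (a), take an $n\times d$ matrix whose columns are an orthonormal basis of $\ker A$, and write its rows as $\sqrt{p_i}\,u_i^T$. This is a frame with $\kappa=\kappa(A)\to0$. Apply Lemma \ref{lem:ascent} with $\chi_i=1$, and put $w_i=\sqrt{p_i}\,u_i^Tx$.

In case (b), take a Lewis frame. By Lemma \ref{lem:rigid}, we can apply Lemma \ref{lem:ascent} with $\chi_i=\sqrt{\lambda_i}\,\mathbf 1\{\lambda_i\le4\}$. Put $w_i=\delta^{-1/2}p_iu_i^Tx$. If $\lambda_i\le4$, then $w_i=\chi_i\sqrt{p_i}\,u_i^Tx$. Otherwise $\sigma_i$ is independent of $x$, so $E\sigma_i|w_i|=0$.

In both cases $w\in\ker A$, and Lemma \ref{lem:ascent} and Cauchy--Schwarz give
\[
E\sum_i\sigma_i|w_i|\ge(2\mu c'-o(1))d,\qquad E\|w\|_1\le(\mu+o(1))\sqrt{nd},\qquad E\|w\|_2^2\le Kd/\delta .
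\]
Also $\delta\le\kappa\to0$, so $\beta\to\frac12$. Using fresh randomness, independently for each $i$, let $\eta_i=\sigma_i$ with probability $2\beta$ and $\eta_i=-1$ otherwise. Then $\Pr(\eta_i=1)=\beta$, and
\[
E\sum_i\eta_i|w_i|=2\beta E\sum_i\sigma_i|w_i|-2c\sqrt\delta\,E\|w\|_1\ge\big(2\mu(c'-c)-o(1)\big)d .
\]
This eventually exceeds $a$, which is a contradiction.
\end{proof}

\begin{corollary}[Sectional threshold, Gaussian $A$ -- exact asymptotics]\label{cor:exact}
For Gaussian matrices, as $\alpha\to1$,
\[
\boxed{\ \bsec=\frac12-\Big(\frac{\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}+o(1)\Big)\sqrt{1-\alpha}.\ }
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:gauss}. For a fixed unit vector $v$, the variable $v^TPv$ has a beta law, which concentrates exponentially at $\delta$. By polarization, a union bound and (\ref{eq:kappa}), $\kappa(A)\le2\delta$ with overwhelming probability. Theorem \ref{thm:sharp}(a) now gives the upper bound.
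\end{proof}

\noindent\textbf{Remark:} For $\alpha$ near $1$, Gaussian matrices also satisfy (b) with overwhelming probability \cite[Theorem 1.2]{KP}. So $c_*$ is the best possible constant under either hypothesis. Hypothesis (a) includes the usual structured designs. Suppose that $A$ has orthonormal rows, columns of equal norm, and mutual coherence tending to zero, as random row subsets of Hadamard matrices do. Then (\ref{eq:kappa}) gives $\kappa(A)\le\delta+o(1)$.

Table \ref{tab:const} collects the constants. A smaller constant means a higher threshold.

\begin{table}[h]
\caption{The constant $c$ in $\frac12-c\sqrt{1-\alpha}$ as $\alpha\to1$}\label{tab:const}
\vspace{.1in}\centering
\begin{tabular}{||l|l|c||}\hline\hline
matrices&statement about $\bsec$&$c$\\\hline\hline
Gaussian&direct lower bound \cite{Sto09}&$0.62666$\\\hline
Gaussian&lifted lower bound \cite{Sto13} (Proposition \ref{prop:old})&$0.60865$\\\hline
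Gaussian&exact (Corollary \ref{cor:exact})&$0.59907$\\\hline
satisfying (a) or (b)&upper bound, attained (Theorem \ref{thm:sharp})&$0.59907$\\\hline
arbitrary&upper bound (Theorem \ref{thm:all})&$0.25$\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We examined how far the sectional bound of \cite{Sto13} can be improved as $\alpha\to1$. For Gaussian matrices it is close to the truth but not equal to it. Its single level of lifting removes about $65\%$ of the error in the constant of the direct bound, and Theorem \ref{thm:gauss} removes the rest.

Changing the matrix cannot change the order of the answer. Optimal decoding of a real code can correct a fraction $\beta$ of errors at any rate below $1-2\beta$. As $\beta\to\frac12$, $\ell_1$-minimization needs rate at most $(4+o(1))(1-2\beta)^2$, for every code and even when the error positions are random. The largest rate for Gaussian codes is $(0.696\ldots+o(1))(1-2\beta)^2$. A family of matrices with a better constant would need a coherent null space, and its strong threshold would have to stay a fixed amount below the Gaussian limit $\beta_0$.

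We have not excluded such a family. The best constant over all matrices lies between $1/4$ and $c_*$, and we conjecture that it is $c_*$. Our sharp statements are also asymptotic in $\alpha$: they do not give $\bsec$ at a fixed $\alpha<1$, and they do not improve the strong threshold bounds of \cite{Sto13}.

\end{document}
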